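# On Newton's Method and Function Splitting: the Sharp Constant 3/8 for Compact Splittings Chosen in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Newton scheme solves $F(u)=f(u)+g(u)=0$ by linearizing only $f$. We determine how far its semilocal convergence condition can be weakened when $g$ is a compact map with Lipschitz derivative, chosen from the data at the starting point and the Lipschitz constants. Let $\eta$ be the length of the first Newton step, and let $K_0$ and $K$ be the affine invariant center-Lipschitz and Lipschitz constants of $F'$. In every real Banach space, an explicit quadratic $g$ of rank one gives quadratic convergence if $K_0\eta<3/8$, however large $K$ is. In Hilbert spaces, $\ell_p$ ($1\le p<\infty$) and $c_0$, the condition $K_0\eta<1/2$ suffices. In $C[0,1]$, no constant larger than $3/8$ is valid for all $K$ within this class of splittings. For $K_0\eta>5/18$, such splittings need at least a constant times $K/K_0$ steps in the worst case in $C[0,1]$, $\ell_p$ and $c_0$. The rank-one splitting attains this order wherever it applies.

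**AMS subject classifications:** 65J15, 65H10, 47J25, 49M15, 46G05

**Key words:** Newton's method, Banach space, splitting of an operator, center-Lipschitz condition, majorizing sequence, lower bound.

## 1. Introduction

Throughout, $X$ and $Y$ are nonzero real Banach spaces, and $F$ is a Fréchet differentiable map from an open convex set $D\subset X$ into $Y$. Open and closed balls are written $U(x,r)$ and $\overline U(x,r)$, and $\ell_p$ always has $1\le p<\infty$. Each splitting $F=f+g$ into differentiable maps yields an iteration for the equation $F(u)=0$, the generalized Newton scheme [14]

$$f(u_m)+f'(u_m)(u_{m+1}-u_m)+g(u_{m+1})=0,\qquad m\ge0. \tag{1.1}$$

Newton's method is the case $g=0$. We assume that $F'(u_0)$ is invertible and that, with positive constants $\eta,K_0,K$ and for all $x,y\in D$,

$$\|F'(u_0)^{-1}F(u_0)\|=\eta, \tag{1.2}$$
$$\|F'(u_0)^{-1}(F'(x)-F'(u_0))\|\le K_0\|x-u_0\|, \tag{1.3}$$
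$$\|F'(u_0)^{-1}(F'(x)-F'(y))\|\le K\|x-y\|. \tag{1.4}$$

We write $h=K_0\eta$.

Argyros and Hilout [3], continuing work of Uko and Argyros, gave convergence conditions for (1.1) that can hold when their conditions for Newton's method fail. Whatever the splitting, these conditions force $h\le 2K_0/K$ for the least constant $K$ in (1.4). Yet a zero exists whenever $h\le1/2$ and $D$ is large enough, regardless of $K$ [15]. We ask how much of this gap a splitting can close.

The question needs a restriction on $g$, since $g=F$ solves the equation in one step. We require $g$ to be compact, as are maps of finite rank and the usual integral operators. We also require it to be chosen in advance, from $u_0$, $F(u_0)$, $F'(u_0)$, $K_0$ and $K$. As in [3], $g'$ is Lipschitz. We prove the following.

- A quadratic $g$ of rank one gives quadratic convergence for $h<3/8$ in every Banach space, and for $h<1/2$ in Hilbert spaces, $\ell_p$ and $c_0$ (Theorem 3.1). A step consists of two linear solves with $F'(u_m)$ and one scalar quadratic equation.
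- In $C[0,1]$, for $h>3/8$ and sufficiently large $K/K_0$, every such compact $g$ fails on some $F$ (Theorem 4.1). This holds for every way of selecting solutions of (1.1) in the domain.
- In $C[0,1]$, $\ell_p$ and $c_0$, for $h>5/18$, the worst-case number of steps grows at least linearly in $K/K_0$ (Theorem 4.2). This matches the upper bound in Theorem 3.1.

Both lower bounds persist if $g$ is reselected at each step, with full knowledge of $F$, from a fixed totally bounded family with uniformly Lipschitz derivatives. We do not decide the endpoint $h=3/8$, and the lower bounds do not cover noncompact $g$.

## 2. Preliminaries

We recall two earlier results for comparison. Our proofs do not use them.

**Theorem 2.1** (Kantorovich [11]). *If (1.2) and (1.4) hold, $2K\eta\le1$, and $\overline U(u_0,2\eta)\subset D$, then Newton's method converges to a zero of $F$.*

**Theorem 2.2** ([3, Theorem 3.2], abridged). *Assume (1.2) and (1.3). Let $F'(u_0)^{-1}f'$ and $F'(u_0)^{-1}g'$ have Lipschitz constants $M$ and $L$. Let the latter have center-Lipschitz constant $L_0\in(0,L]$, with $K_0\le M+L_0$. Put $w_1=2\eta/(1+\sqrt{1-2L_0\eta})$, and let $\theta_1$ be the largest zero in $[0,2]$ of $L\theta^3+2(2K_0-L)\theta^2+4M\theta-8M$. Suppose that*

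$$\bigl(L+4L_0+\sqrt{L^2+8L_0L}\,\bigr)\eta\le4,\qquad 4Mw_1\le(2-Lw_1)\theta_1^2, \tag{2.1}$$

*and that $D$ contains the ball determined by the associated majorizing sequence. Then (1.1) converges to a zero of $F$.*

Since $\theta_1\le2$ and $w_1\ge\eta$, conditions (2.1) imply $(M+L)\eta\le2$, and $M+L$ is a valid constant in (1.4). The other splitting result, [3, Theorem 3.1], has a hypothesis that directly implies $K\eta<2$.

For Newton's method, the joint use of $K_0$ and $K$ is due to Argyros [1]. The later condition

$$\bigl(4K_0+\sqrt{K_0K}+\sqrt{K_0K+8K_0^2}\,\bigr)\eta\le4$$

of [4] still forces $h\le2\sqrt{K_0/K}$. The technique of restricted domains [2] replaces $K$ by a Lipschitz constant on a smaller set. Conditions free of $K$ were given by Gutiérrez and Hernández [9] and by Dubin [8], who requires $h\le3-2\sqrt2\approx0.17$.

Methods of a different form can do better. The modified Newton method converges linearly for $h<1/2$. For damped Newton methods, Polyak and Tremba [13] obtain quadratic convergence after a number of steps linear in the Lipschitz constant. Our subject is the scheme (1.1), which has no step size.

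Put $\Delta_g(y,x)=g(y)-g(x)-g'(x)(y-x)$. With $f=F-g$, the scheme reads

$$F(u_m)+F'(u_m)(u_{m+1}-u_m)+\Delta_g(u_{m+1},u_m)=0. \tag{2.2}$$

Replacing $F$ by $x\mapsto K_0F'(u_0)^{-1}F(u_0+x/K_0)$, and $g$ likewise, gives $Y=X$, $u_0=0$, $F'(0)=I$, $K_0=1$ and $\eta=h$. The constant $K$ then stands for the original ratio $K/K_0$.

Write $U=U(0,1)$. For $a\in X$, let $\mathcal F(a,K)$ be the class of differentiable maps $F:U\to X$ with

$$F(0)=-a,\qquad \|F'(x)-I\|\le\|x\|,\qquad \|F'(x)-F'(y)\|\le K\|x-y\|.$$

Call $g:U\to X$ *admissible* if $g'$ is Lipschitz and $g(U)$ is relatively compact. Adding an affine map to $g$ does not change (2.2), so affine parts need not be considered.

**Definition 2.1.** The *splitting constant* $h^\star(X)$ is the supremum of the numbers $h$ with the following property. For every $a$ with $0<\|a\|\le h$ and every $K>0$, there is an admissible $g$ such that, for every $F\in\mathcal F(a,K)$, some sequence in $U$ starting at $0$ satisfies (2.2) and converges to a zero of $F$.

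The order of the quantifiers matters. If the zero $u^\star$ were known, one could take $g(u)=\psi(u)^2(a-u^\star)$, where $\psi$ is a functional with $\psi(u^\star)=1$. Then $u_1=u^\star$ would solve (2.2).

**Theorem 2.3.** *For every $X$ we have $3/8\le h^\star(X)\le1/2$. If $X$ is isomorphic to a Hilbert space, or is $\ell_p$ or $c_0$, then $h^\star(X)=1/2$. On the other hand,*

$$h^\star(C[0,1])=\tfrac38 .$$

The definition allows any selection among the solutions of (2.2), which strengthens the negative result. The positive results use an explicit selection.

## 3. Semilocal convergence analysis of a rank-one splitting

We choose $g$ so that the residuals stay in a narrow cone around $F(u_0)$. The iterates then follow the Newton path, as those of damped Newton methods do [7]. The use of a convex term to control the sign of the residual is familiar from monotone Newton iterations [12, Chapter 13]. The algebra of one step resembles that of Crisfield's arc-length method [5].

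We begin with the majorizing sequence.

**Lemma 3.1.** *Let $t_0>0$, $m_0=\lceil4t_0\rceil$, and*

$$t_{m+1}=\frac{2t_m^2}{1+\sqrt{1+4t_m^2}}. \tag{3.1}$$

*Then $\{t_m\}$ decreases, $t_{m+1}\le t_m^2$, and $t_{m_0+j}\le2^{-2^j}$ for $j\ge0$. If $x_m\ge0$, $x_0=t_0$ and $x_{m+1}^2+x_{m+1}\le x_m^2$ for all $m$, then $x_m\le t_m$.*

*Proof.* The number $t_{m+1}$ is the positive root of $t^2+t=t_m^2$. This gives monotonicity, the bound $t_{m+1}\le t_m^2$, and, by induction, the last assertion. While $t_m\ge1/2$, formula (3.1) gives $t_{m+1}/t_m\ge1/(1+\sqrt2)>1/3$, so

$$t_m-t_{m+1}=\frac{t_{m+1}}{t_m+t_{m+1}}>\frac14 .$$

Hence $t_{m_0}\le1/2$, and repeated squaring finishes the proof. □

By a *Hilbertian seminorm* we mean $|x|=\langle x,x\rangle^{1/2}$, where $\langle\cdot,\cdot\rangle$ is a symmetric positive semidefinite bilinear form on $X$ and $|x|\le\|x\|$.

**Lemma 3.2.** *Let $\|e\|=1$ and $0<r<1$. Suppose that (a) $r<1/2$, or (b) $X$ is isomorphic to a Hilbert space, or (c) $X$ is $\ell_p$ or $c_0$. Then there are a Hilbertian seminorm and a number $\gamma\in(0,1]$ such that*

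$$|A^{-1}e|\ge\gamma\quad\text{for every linear operator $A$ with }\|A-I\|\le r. \tag{3.2}$$

*In case (a) one can take $\gamma=(1-2r)/(1-r)$.*

*Proof.* The vector $x=A^{-1}e$ satisfies $\|x-e\|\le r\|x\|$, so $1/(1+r)\le\|x\|\le1/(1-r)$.

(a) Take a functional $\psi$ with $\|\psi\|=\psi(e)=1$, and let the seminorm be the absolute value of $\psi$. Then $\psi(x)\ge1-r/(1-r)$.

(b) Take an equivalent Hilbert norm dominated by $\|\cdot\|$.

(c) Let $P$ be the projection onto finitely many initial coordinates, chosen so that $\|e-Pe\|\le\frac{1-r}{2(1+r)}$. As $\|I-P\|\le1$,

$$\|Px\|\ge\|x\|-\|e-Pe\|-r\|x\|\ge\frac{1-r}{2(1+r)}.$$

Take a small multiple of the Euclidean norm of those coordinates. □

**Theorem 3.1.** *Assume (1.2)–(1.4). Suppose that $h<3/8$, or that $h<1/2$ and $X$ is as in Lemma 3.2(b) or (c). Put*

$$r=1-\sqrt{1-2h},\qquad r_\star=r/K_0,\qquad e=-F'(u_0)^{-1}F(u_0)/\eta,$$

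*and suppose that $\overline U(u_0,r_\star)\subset D$. Take $|\cdot|$ and $\gamma$ from Lemma 3.2, and define*

$$\beta=\frac1{1-r},\qquad \kappa=\frac\beta\gamma,\qquad \Lambda=20K\kappa^3,\qquad c=\max\{\Lambda,\ \beta^2\Lambda^2\eta\},$$

$$g(u)=-\frac c\eta\,|u-u_0|^2\,F(u_0). \tag{3.3}$$

*At each step, (2.2) has exactly two solutions in $X$. Let $u_{m+1}$ be the one with the smaller value of $|u_{m+1}-u_m|$. Then $\{u_m\}$ stays in $U(u_0,r_\star)$ and converges to a zero $u^\star$ of $F$. With $t_0=\frac32\beta\sqrt{c\eta}$ in Lemma 3.1,*

$$\|u_m-u^\star\|\le\tfrac32\beta\eta\,(t_m/t_0)^2\qquad(m\ge0), \tag{3.4}$$

$$\|u_{m_0+j}-u^\star\|\le\tfrac32\beta\eta\,2^{-2^j}\quad(j\ge1),\qquad m_0\le7+120\beta^2\kappa^3K\eta. \tag{3.5}$$

*Proof.* Lemma 3.2 applies because $h<3/8$ is equivalent to $r<1/2$. We may assume $u_0=0$ and $F'(0)=I$. Then $\Delta_g(u+d,u)=c|d|^2e$. Put $\varepsilon=9K\kappa^2/(2c)$. We have $\kappa\ge1$, and the choice of $c$ gives

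$$4\kappa\varepsilon<1,\qquad 18\,c\,\eta\,\beta^2\kappa^2\varepsilon^2<1. \tag{3.6}$$

We prove by induction that

$$\|u_m\|<r_\star,\qquad F(u_m)=-s_me+R_m,\qquad 0<s_m\le\eta,\qquad\|R_m\|\le\varepsilon s_m. \tag{3.7}$$

For $m=0$, take $s_0=\eta$ and $R_0=0$. Assume (3.7) and put $A=F'(u_m)$. Then $\|A-I\|\le r$ and $\|A^{-1}\|\le\beta$. The solutions of (2.2) are the points $u_m+d(s)$ with $q(s)=0$, where

$$d(s)=A^{-1}\bigl((s_m-s)e-R_m\bigr),\qquad q(s)=c|d(s)|^2-s. \tag{3.8}$$

By (3.2), $q$ is a quadratic polynomial with positive leading coefficient, and $q(0)\ge0$. Let $\bar s=(1-2\kappa\varepsilon)s_m$. Then $\|d(\bar s)\|\le3\beta\kappa\varepsilon s_m$, and (3.6) gives

$$c|d(\bar s)|^2\le9c\eta\beta^2\kappa^2\varepsilon^2s_m<s_m/2<\bar s .$$

Thus $q$ has two real zeros, and the smaller one, $s_{m+1}$, lies in $[0,\bar s)$. Since $s=c|d(s)|^2$ at a zero, it corresponds to the selected solution.

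Write $d=d(s_{m+1})$ and $\sigma=s_m-s_{m+1}$. We have $\sigma>2\kappa\varepsilon s_m\ge2\kappa\|R_m\|$. Therefore

$$|d|\ge\gamma\sigma-\beta\|R_m\|\ge\tfrac12\gamma\sigma,\qquad \|d\|\le\tfrac32\beta\sigma\le3\kappa|d|. \tag{3.9}$$

In particular, $s_{m+1}=c|d|^2>0$ and $\frac K2\|d\|^2\le\varepsilon s_{m+1}$.

Let $0\le t\le1$ be such that $z=u_m+td$ lies in $\overline U(0,r_\star)$, and put $\tilde s=(1-t)s_m+ts_{m+1}\in(0,\eta]$. From $Ad=-F(u_m)-s_{m+1}e$ and (1.4),

$$\|F(z)+\tilde se\|\le(1-t)\|R_m\|+\tfrac K2t^2\|d\|^2\le\varepsilon\tilde s. \tag{3.10}$$

By (1.3), $\|F(z)+\eta e-z\|\le K_0\|z\|^2/2$. Hence

$$\|z\|\le\eta-\tilde s+\varepsilon\tilde s+\tfrac12K_0r_\star^2<\eta+\tfrac12K_0r_\star^2=r_\star.$$

The segment from $u_m$ to $u_{m+1}$ therefore cannot meet the sphere of radius $r_\star$. So $\|u_{m+1}\|<r_\star$, and (3.10) with $t=1$ completes the induction.

Now put $x_m=\frac32\beta\sqrt{cs_m}$. By (3.9),

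$$x_{m+1}=\tfrac32\beta c|d|\le\tfrac94\beta^2c\,\sigma=x_m^2-x_{m+1}^2 .$$

Lemma 3.1 gives $s_m\le\eta(t_m/t_0)^2\to0$. Summing $\|u_{m+1}-u_m\|\le\frac32\beta(s_m-s_{m+1})$ proves convergence and (3.4). By (3.7), $F(u^\star)=0$. Finally, $t_m/t_0\le t_{m-1}$ for $m\ge1$, and $t_0\le\frac32(1+\beta^2\Lambda\eta)$. These two inequalities give (3.5). □

**Remark 3.1.** The selected solution is the one found by applying Newton's method to (2.2) from $u_m$. The first inner iterate is $u_m+d(0)$. The residual of (2.2) at $u_m+d(s)$ is $q(s)e$, so the later inner iterates follow Newton's method for $q$ from $s=0$. That sequence increases to $s_{m+1}$.

**Example 3.1.** Let $F(x)=9x^4+10x-10\eta$ on $(-1,1)$ and $u_0=0$, so that $K_0=3.6$ and $K=10.8$. The case $\eta=0.095$ is treated in [3] with a splitting for which $L=9.6$ and $L_0=3.2$. For that splitting, (2.1) requires $\eta<0.0981$. Theorem 3.1 applies for all $0<\eta<5/36\approx0.1389$.

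## 4. Lower bounds for compact splittings

An *admissible family* is a nonempty set $\mathcal G$ of admissible maps that is totally bounded in the norm $\sup_U\|g\|$ and whose derivatives have a common Lipschitz constant $L$. A single admissible map is an example.

A *$\mathcal G$-sequence* for $F$ is any sequence in $U$, starting at $0$, that satisfies (2.2) at step $m$ with some $g_m\in\mathcal G$. If $F=I-T$, this means

$$u_{m+1}+\Delta_m=T(u_m)+T'(u_m)(u_{m+1}-u_m),\qquad \Delta_m=\Delta_{g_m}(u_{m+1},u_m). \tag{4.1}$$

The constructions use two mechanisms. A variable on which the remainders $\Delta_m$ have little effect follows Newton's method, and a long step in another variable can send it into a cycle. In $C[0,1]$, one can also force a long step as soon as $\|T'\|$ may exceed $1/2$. The value $1/2$ was suggested by Daugavet's theorem [6], which implies $\|I-P\|\ge2$ for nonzero finite-rank projections on that space.

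**Lemma 4.1.** *Let $\mathcal G$ be an admissible family. Then the set*

$$\mathcal R=\{\Delta_g(y,x):g\in\mathcal G,\ x,y\in U\}$$

*is totally bounded, and $B=\sup\{\|g'(x)\|:g\in\mathcal G,\ x\in U\}$ is finite. If a $\mathcal G$-sequence for $F\in\mathcal F(a,K)$ converges, then $F(u_m)\to0$.*

*Proof.* For $0<t\le1$, Taylor's formula and $\|y-x\|\le2$ give

$$\Bigl\|\Delta_g(y,x)-\bigl(g(y)-g(x)\bigr)+\frac{g(x+t(y-x))-g(x)}t\Bigr\|\le2Lt. \tag{4.2}$$

The set $\bigcup_{g\in\mathcal G}g(U)$ is totally bounded. So, for every $t$, $\mathcal R$ lies within $2Lt$ of a totally bounded set, and is itself totally bounded.

The identity $g'(0)y=g(y)-g(0)-\Delta_g(y,0)$ bounds $\|g'(0)\|$ uniformly, and $\|g'(x)\|\le\|g'(0)\|+L$. Lastly, (2.2) gives $\|F(u_m)\|\le2\|u_{m+1}-u_m\|+\frac L2\|u_{m+1}-u_m\|^2$. □

We need two smooth scalar functions.

*The function $\tau$.* Let $r_0\in\{1/3,1/2\}$ and $r_0-r_0^2/2<h\le1/2$. Choose $b$ with $\max\{r_0,h\}<b<1-\sqrt{1-2h}$. Then $b<1$ and $0<b-h<b^2/2$. Choose $b_0\in(r_0,b)$ with $b-h<b_0^2/2$. There is then a smooth $\tau$, with $\tau'$ supported in $(0,b_0)$, such that

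$$\tau(0)=h,\qquad 0\le\tau'(v)\le\min\{|v|,b_0\},\qquad\tau(v)=b\quad(v\ge b_0). \tag{4.3}$$

*The function $\theta$.* For each $\lambda>1/3$ there are $\nu\in(0,1/4)$ and a smooth $\theta:\mathbb R\to[0,1]$, with $\theta'$ compactly supported, such that

$$|\theta'|\le\lambda,\qquad\theta(y)=\frac{y+2}3\quad(|y|\le\nu),\qquad\theta(y)=\frac y3\quad(|y-1|\le\nu). \tag{4.4}$$

To construct it, use these formulas on the intervals of radius $2\nu$, join them linearly, and extend by constants. The joining slope is $-(1+4\nu)/(3-12\nu)$, which has modulus less than $\lambda$ for small $\nu$. Then convolve with an even mollifier supported in $[-\nu,\nu]$.

Given a smooth $\chi:\mathbb R\to[0,1]$ and $\alpha>0$, put

$$\Theta(\xi,y)=\alpha\,\chi(\xi)\,\theta(y/\alpha). \tag{4.5}$$

Then $|\partial_y\Theta|\le\lambda$ and $|\partial_\xi\Theta|\le\alpha|\chi'(\xi)|$. Since $\chi'=0$ wherever $\chi\in\{0,1\}$, both $\Theta$ and $\Theta'$ vanish wherever $\chi(\xi)=0$.

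**Lemma 4.2.** *Let real sequences $\{\xi_m\}$ and $\{y_m\}$ satisfy, for all $m$,*

$$\bigl|y_{m+1}-\Theta(\xi_m,y_m)-\Theta'(\xi_m,y_m)(\xi_{m+1}-\xi_m,\ y_{m+1}-y_m)\bigr|\le\tfrac23\nu\alpha. \tag{4.6}$$

*Suppose that $\{y_m\}$ converges, that $\chi(\xi_m)=1$ for all large $m$, and that $\chi(\xi_n)=0$. Then $0<\chi(\xi_m)<1$ for some $m>n$.*

*Proof.* We may take $n$ to be the last index with $\chi(\xi_n)=0$. By (4.6), $|y_{n+1}|\le\nu\alpha$. Suppose that $\chi(\xi_m)=1$ for all $m>n$, and consider such an $m$.

If $|y_m|\le\nu\alpha$, then (4.4) and (4.6) give $|y_{m+1}-(y_{m+1}+2\alpha)/3|\le\frac23\nu\alpha$, that is, $|y_{m+1}-\alpha|\le\nu\alpha$.

If $|y_m-\alpha|\le\nu\alpha$, they give $|y_{m+1}-y_{m+1}/3|\le\frac23\nu\alpha$, that is, $|y_{m+1}|\le\nu\alpha$.

So $y_m$ alternates between two disjoint closed intervals, which contradicts convergence. □

The next lemma is a quantitative form of the flatness of smooth functions on $c_0$, found by Wells [16] and developed by Hájek [10]. Moving in small steps nearly orthogonal to the gradient is Wells's idea. We include a proof of the form we need.

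**Lemma 4.3.** *Let $k\ge2$ and $n=k^k$. Let $\Phi$ be a real function, differentiable near $[0,1]^n$, that satisfies $\|\nabla\Phi(z)\|_1\le B_1$ and $\|\nabla\Phi(z)-\nabla\Phi(z')\|_1\le L_1\|z-z'\|_\infty$ on this cube. If $e_1,\dots,e_n$ are the coordinate vectors, then*

$$\frac1n\sum_{j=1}^n|\Phi(e_j)-\Phi(0)|\le\frac{2B_1+L_1}k .$$

*Proof.* Order $\{1,\dots,n\}$ uniformly at random. For $0\le i\le k$, let $S_i$ consist of the first $k^{k-i}$ elements, and write $S_k=\{j\}$. Define points of the cube by

$$z_i=\frac1k\sum_{l=1}^i\mathbf 1_{S_l},\qquad z_i'=e_j+\frac1k\sum_{l=1}^i\mathbf 1_{S_l\setminus\{j\}}.$$

Then $z_0=0$, $z_0'=e_j$ and $z_k=z_k'$.

Given $S_1,\dots,S_i$, the point $z_i$ is fixed, and each index belongs to $S_{i+1}$ with probability at most $1/k$. Taylor's formula gives

$$\mathbb E\,|\Phi(z_{i+1})-\Phi(z_i)|\le\frac{B_1}{k^2}+\frac{L_1}{2k^2}.$$

Given $j,S_1,\dots,S_i$, the point $z_i'$ is fixed, and each index belongs to $S_{i+1}\setminus\{j\}$ with probability at most $(|S_{i+1}|-1)/(|S_i|-1)\le1/k$. So the same estimate holds for the points $z_i'$. Add the $2k$ estimates and use that $j$ is uniformly distributed. □

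In $C[0,1]$ we identify constants with constant functions.

**Lemma 4.4.** *Let $\mathcal G$ be an admissible family on $C[0,1]$, and put $C=2L+4(1+B)$. Let $b,\epsilon\in(0,1)$, and let $O_1,\dots,O_N$ be disjoint nonempty open subintervals of $[0,1]$. There are nonempty open intervals $H_i\subset O_i$, with union $H$, such that*

$$\|\Delta_g(y,x)\|\le C\sqrt\epsilon\qquad(g\in\mathcal G,\ x,y\in W),$$

*where $W=\{u\in U:|u(s)-b|\le\epsilon\text{ for all }s\notin H\}$.*

*Proof.* We first find $H$ such that

$$\|g(u)-g(b)\|\le\epsilon\quad\text{whenever $g\in\mathcal G$, $u\in U$ and $u=b$ outside $H$}. \tag{4.7}$$

The real functions $u\mapsto g(u)(s)$, for $g\in\mathcal G$ and $s\in[0,1]$, form a totally bounded set in the uniform norm on $U$. This holds because $\mathcal G$ is totally bounded and each $g(U)$ is equicontinuous. Choose from them an $\epsilon/3$-net $\phi_1,\dots,\phi_J$.

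Take an integer $k\ge2$ with $4J(B+L)/k<\epsilon/3$, and put $n=k^k$. In each $O_i$ choose disjoint nonempty open intervals $H_i^1,\dots,H_i^n$, and let $H^j=\bigcup_iH_i^j$.

Suppose that (4.7) fails for every $H^j$. Then there are functions $x_j$, vanishing outside $H^j$, with $b+x_j\in U$ and

$$\sum_{l=1}^J|\phi_l(b+x_j)-\phi_l(b)|>\epsilon/3. \tag{4.8}$$

As the $H^j$ are disjoint, $\|\sum z_jx_j\|\le2\|z\|_\infty$, and $b+\sum z_jx_j\in U$ for $z\in[0,1]^n$. Lemma 4.3 applies to $z\mapsto\phi_l(b+\sum z_jx_j)$ with $B_1=2B$ and $L_1=4L$. Averaging (4.8) over $j$ gives $\epsilon/3<4J(B+L)/k$, a contradiction. Thus (4.7) holds for some $H=H^j$.

For $u\in W$, the function $b+\operatorname{sign}(u-b)\max\{|u-b|-\epsilon,0\}$ belongs to $U$, equals $b$ outside $H$, and is within $\epsilon$ of $u$. Hence $\|g(u)-g(b)\|\le(1+B)\epsilon$ on the convex set $W$. Now apply (4.2) with $t=\sqrt\epsilon$. □

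**Theorem 4.1.** *Let $X=C[0,1]$ and $3/8<h\le1/2$. There is a constant $K$, depending only on $h$, with the following property. For every admissible family $\mathcal G$, some $F\in\mathcal F(h,K)$ has a unique zero in $U$ but has no convergent $\mathcal G$-sequence. The map $I-F$ can be taken to be $C^\infty$ with values in a finite-dimensional subspace.*

Thus the scheme either cannot be continued in $U$ or produces a divergent sequence.

*Proof.* **Step 1: a map on $\mathbb R^{14}$.** Take $\tau,b,b_0$ from (4.3) with $r_0=1/2$, and $\theta,\nu$ from (4.4) with $\lambda=1/2$. Put $b_1=(b_0+b)/2$. Choose, in this order:

- a smooth $\omega:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,b_0]$ and to $1$ on $[b_1,\infty)$;
- $\rho\in(0,b-b_1)$ with $\frac12+\rho\max|\omega'|\le b_0$;
- a smooth $\zeta$, with $\zeta'$ compactly supported, such that $\zeta(t)=t$ for $|t|\le\rho$, $|\zeta|\le2\rho$ and $|\zeta'|\le1$;
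- for $k=1,2,3$, a smooth $\chi_k:\mathbb R\to[0,1]$, equal to $1$ for $|\xi-b|\le\rho/(k+1)$ and to $0$ for $|\xi-b|\ge\rho/k$;
- $\alpha\in(0,1/2)$ with $\frac12+\alpha\max|\chi_k'|\le b_0$ for each $k$.

Let $\Theta_k$ be given by (4.5) with $\chi=\chi_k$.

Number the coordinates of $\mathbb R^{14}$ from $0$ to $13$, and call the first two $v$ and $w$. Group the others into six pairs $(z^+,z^-)$, one for each choice of a variable $\xi\in\{v,w\}$ and an index $k\in\{1,2,3\}$. Define $\mathbf T:\mathbb R^{14}\to\mathbb R^{14}$ by

$$\mathbf T_v=\tau(v)-\tfrac12\omega(v)\zeta(w-b),\qquad \mathbf T_w=\tau(v)+\tfrac12\omega(v)\zeta(w-b), \tag{4.9}$$

$$\mathbf T_{z^\pm}=h\pm\Theta_k\Bigl(\xi,\frac{z^+-z^-}2\Bigr). \tag{4.10}$$

The gradients in (4.9) have $\ell_1$-norm $\tau'(v)$ if $v\le b_0$, and at most $\frac12+\rho|\omega'(v)|\le b_0$ if $v\ge b_0$. Those in (4.10) have $\ell_1$-norm at most $b_0$ and vanish unless $\xi>b_0$. Thus, for the maximum norm,

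$$\mathbf T(0)=(h,\dots,h),\qquad\|\mathbf T'(x)\|\le\min\{\|x\|,b_0\},\qquad K:=\sup\|\mathbf T''\|<\infty. \tag{4.11}$$

All these choices depend only on $h$. The contraction $\mathbf T$ has a unique fixed point. At that point $v=w=b$ and $|z^\pm|\le h+\alpha<1$.

**Step 2: the map $F$.** Let $\mathcal G$ be given, with $C$ as in Lemma 4.4. Fix $\epsilon>0$ such that

$$\epsilon\le\nu\alpha,\qquad \epsilon\le\rho/4,\qquad 2C\sqrt\epsilon\le\rho/4. \tag{4.12}$$

By Lemma 4.1, $\mathcal R$ is equicontinuous. So there is a partition of unity $\varphi_1,\dots,\varphi_N$ on $[0,1]$, made of trapezoidal functions, with two properties. Every member of $\mathcal R$ oscillates by at most $\epsilon$ on the support of each $\varphi_i$, and $\varphi_i=1$ on a nonempty open interval $O_i$.

Let $s_{i,0}$ be the left endpoint of $O_i$. Take $H_i\subset O_i$, $H$ and $W$ from Lemma 4.4. Inside each $H_i$ choose tent functions $\varphi_{i,1},\dots,\varphi_{i,13}$ of height one, with disjoint supports and peaks at $s_{i,1},\dots,s_{i,13}$. Put $\varphi_{i,0}=\varphi_i-\sum_{l\ge1}\varphi_{i,l}$. The functions $\varphi_{i,l}$ are nonnegative, sum to one, and satisfy $\varphi_{i,l}(s_{i,l})=1$.

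Define, on all of $C[0,1]$,

$$E_iu=\bigl(u(s_{i,l})\bigr)_{l=0}^{13},\qquad T(u)=\sum_{i,l}\mathbf T_l(E_iu)\,\varphi_{i,l},\qquad F=I-T.$$

By (4.11), $T(0)=h$, $\|T'(u)\|\le\min\{\|u\|,b_0\}$ and $\|T''\|\le K$. Hence $F\in\mathcal F(h,K)$, and $F$ has a unique zero $u^\star$ in $C[0,1]$. Each $E_iu^\star$ is the fixed point of $\mathbf T$, so $u^\star\in U$.

**Step 3: a convergent sequence approaches $u^\star$ abruptly.** Suppose that a $\mathcal G$-sequence converges. By Lemma 4.1, its limit is $u^\star$. Write $v_{i,m}=u_m(s_{i,0})$ and $w_{i,m}=u_m(s_{i,1})$. These sequences start at $0$ and tend to $b$. So there is a last index $n$ with

$$\max_i\max\{|v_{i,n}-b|,\ |w_{i,n}-b|\}\ge\rho. \tag{4.13}$$

Let $m>n$. Near each $E_iu_m$, the components (4.9) are the affine functions $b\mp\frac12(w-b)$. Evaluating (4.1) at $s_{i,0}$ and $s_{i,1}$ gives

$$v_{i,m+1}+\Delta_m(s_{i,0})=b-\tfrac12(w_{i,m+1}-b),\qquad w_{i,m+1}+\Delta_m(s_{i,1})=b+\tfrac12(w_{i,m+1}-b).$$

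Consequently,

$$w_{i,m+1}-b=-2\Delta_m(s_{i,1}),\qquad v_{i,m+1}-b=\Delta_m(s_{i,1})-\Delta_m(s_{i,0}). \tag{4.14}$$

By (4.1), $u_{m+1}+\Delta_m$ is a linear combination of the $\varphi_{i,l}$. By (4.14), the coefficient of $\varphi_{i,0}$ is $b+\Delta_m(s_{i,1})$. For $s\notin H$ it follows that

$$|u_{m+1}(s)-b|=\Bigl|\sum_i\varphi_i(s)\bigl(\Delta_m(s_{i,1})-\Delta_m(s)\bigr)\Bigr|\le\epsilon.$$

Thus $u_m\in W$ for $m\ge n+2$, and Lemma 4.4 gives $\|\Delta_m\|\le C\sqrt\epsilon$ for those $m$. From (4.12) and (4.14),

$$|v_{i,m}-b|\le\rho/4,\qquad|w_{i,m}-b|\le\rho/4\qquad(m\ge n+3,\ 1\le i\le N). \tag{4.15}$$

**Step 4: the contradiction.** By (4.13), there are an index $i$ and a variable $\xi\in\{v,w\}$ with $|\xi_{i,n}-b|\ge\rho$. Write $\xi_m=\xi_{i,m}$, and fix $k\in\{1,2,3\}$. Let $y_m$ be half the difference of the two coordinates of $E_iu_m$ belonging to $(\xi,k)$.

Evaluate (4.1) at the two corresponding points and take half the difference. By (4.10), this gives (4.6) for $\Theta_k$, since the error is at most $\epsilon/2$. The sequence $\{y_m\}$ converges, $\chi_k(\xi_n)=0$, and $\chi_k(\xi_m)=1$ for $m\ge n+3$ by (4.15). Lemma 4.2 therefore yields an index $m\in\{n+1,n+2\}$ with

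$$\frac\rho{k+1}<|\xi_m-b|<\frac\rho k .$$

These ranges are disjoint for $k=1,2,3$, but only two indices are available. □

*Proof of Theorem 2.3.* The map (3.3) is admissible, so Theorem 3.1 gives the lower estimates for $h^\star(X)$. If $\|a\|=h>1/2$, take a functional $\psi$ with $\|\psi\|=1$ and $\psi(a)=h$. The map $F(u)=u-a-\psi(u)^2a/(2h)$ belongs to $\mathcal F(a,1)$. It has no zero, because $\psi(F(u))\le\frac12-h$. Hence $h^\star(X)\le1/2$. Theorem 4.1 gives $h^\star(C[0,1])\le3/8$. □

For fixed $X$ and $a$, the estimate (3.5) allows $O(K)$ steps before the quadratic phase as $K\to\infty$. We now show that this order cannot be reduced.

**Theorem 4.2.** *Let $X=C[0,1]$ and $e=1$, or let $X$ be $\ell_p$ or $c_0$ and $e$ the first coordinate vector. Let $5/18<h\le1/2$. There are constants $C_1,\delta>0$, depending only on $h$, with the following property. For every integer $n\ge1$ and every admissible family $\mathcal G$, there is an $F\in\mathcal F(he,C_1n)$, with a unique zero $u^\star\in U$, such that every convergent $\mathcal G$-sequence satisfies*

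$$\|u_m-u^\star\|\ge\delta\quad\text{for at least $n$ indices $m\ge1$}.$$

*Proof.* Take $\tau,b,b_0$ from (4.3) with $r_0=1/3$. Fix $\lambda\in(1/3,b_0)$, take $\theta,\nu$ from (4.4), and put $\delta=(b-b_0)/2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Choose $\mu>0$ with $\lambda+\mu\max|\chi'|\le b_0$ and $\mu\delta<1-b$.

For $1\le j\le n$, define $\Theta_j$ by (4.5) with

$$\alpha=\mu\delta/n,\qquad \chi_j(\xi)=\chi\bigl(n(\xi-b_0)/\delta-j+1\bigr).$$

Outside the interval $J_j=(b_0+(j-1)\delta/n,\ b_0+j\delta/n)$, the function $\chi_j$ equals $0$ or $1$ and its derivatives vanish.

There are unit vectors $e_1,\dots,e_n$ and norm-one functionals $\psi,\psi_1,\dots,\psi_n$, biorthogonal to $e,e_1,\dots,e_n$, such that

$$\Bigl\|\sum_jt_j\psi_j(x)e_j\Bigr\|\le\max_j|t_j|\,\|x\|,\qquad |\psi_j|\le\tfrac23\nu\alpha\ \text{ on }\mathcal R. \tag{4.16}$$

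In $\ell_p$ and $c_0$, take sufficiently distant coordinates, since a totally bounded set has uniformly small tails. In $C[0,1]$, let $\psi(u)=u(0)$ and $\psi_j(u)=\frac12(u(s_j^+)-u(s_j^-))$. Here the points $s_j^\pm\in(0,1)$ are distinct, and each pair is close enough for equicontinuity to give the second bound. Let $e_j$ be the difference of tents of height one at $s_j^+$ and $s_j^-$, with all supports disjoint and contained in $(0,1)$.

Define $F=I-T$, where

$$T(u)=\tau(\psi(u))\,e+\sum_{j=1}^n\Theta_j\bigl(\psi(u),\psi_j(u)\bigr)\,e_j .$$

Then $T(0)=he$. If $\psi(u)\le b_0$, we have $\|T'(u)\|=\tau'(\psi(u))$. If $\psi(u)\ge b_0$, at most one $\chi_j'(\psi(u))$ is nonzero, and (4.16) gives $\|T'(u)\|\le\lambda+\mu\max|\chi'|\le b_0$. Thus $\|T'(u)\|\le\min\{\|u\|,b_0\}$. In the same way,

$$\|T''(u)\|\le\max|\tau''|+\frac n\delta\Bigl(\mu\max|\chi''|+2\lambda\max|\chi'|+\frac{\max|\theta''|}\mu\Bigr)\le C_1n .$$

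So $F\in\mathcal F(he,C_1n)$. Its unique zero in $X$ satisfies $\psi(u^\star)=b$ and $\|u^\star\|\le b+n\alpha<1$.

A convergent $\mathcal G$-sequence tends to $u^\star$, so $\xi_m=\psi(u_m)$ starts at $0$ and tends to $b$. Applying $\psi_j$ to (4.1) and using (4.16) gives (4.6) for $\Theta_j$, with $y_m=\psi_j(u_m)$. By Lemma 4.2, each of the $n$ disjoint intervals $J_j$ contains some $\xi_m$ with $m\ge1$. For those indices, $\|u_m-u^\star\|\ge b-\xi_m\ge\delta$. □

**Remark 4.1.** Take $\mathcal G=\{0\}$ and $n=2$ in the last proof. Newton's method gives $\xi_{m+1}=b$ as soon as $\xi_m\ge b_0$. It therefore cannot visit both $J_1$ and $J_2$, and it diverges. As $\Delta_m=0$, this argument does not require the iterates to stay in $U$. So for $5/18<h<3/8$, the splitting (3.3) solves equations in $C[0,1]$ on which Newton's method itself fails.

**Example 4.1.** Let $P$ be piecewise linear interpolation on a fixed grid in $[0,1]$. A natural splitting keeps the coarse-grid part of the nonlinearity,

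$$g_F(u)=P\bigl(F(Pu)-F(0)-Pu\bigr).$$

Let $3/8<h\le1/2$, and let $K$ be the constant of Theorem 4.1. The maps $g_F$, for $F\in\mathcal F(h,K)$, are uniformly bounded and $1$-Lipschitz, and their derivatives are $K$-Lipschitz. They factor through, and take values in, the finite-dimensional range of $P$. By the Arzelà–Ascoli theorem they form an admissible family.

Hence, however fine the grid is, there is an $F\in\mathcal F(h,K)$ for which the scheme with $g=g_F$ has no convergent sequence in $U$ starting at $0$. The constant $K$ does not depend on the grid. For $h<3/8$, by contrast, the single term $g(u)=c\,u(0)^2$, with $c$ as in Theorem 3.1, gives convergence on all of $\mathcal F(h,K)$.
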